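\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal B}
\newcommand{\cI}{\mathcal I}
\newcommand{\tw}{\tilde w}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[The smallest eigenvalue of a polygon in nearly linear time]{Inverse iteration with gauge preconditioning and the smallest Dirichlet eigenvalue of a simple polygon in nearly linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We show that the smallest Dirichlet eigenvalue of the Laplacian on any simple polygon with $m$ vertices can be computed to relative accuracy $\eps$ with an expected number of $O(m\log^C(m/\eps))$ operations. The algorithm is randomized, succeeds with probability at least $0.99$, and works in exact real arithmetic. The constants are absolute. They do not depend on angles, edge lengths, narrow passages or the spectral gap, and no initial guess is needed. For polygons with holes the bound holds with $m/\eps$ replaced by $mR/\eps$, where $R\ge1$ bounds the ratio of the inradius to the diameter of the smallest hole. The method is a perturbed inverse iteration whose trial space is multiplied, at each shift, by an approximation of a positive solution of the Helmholtz equation. Its analysis rests on a regularity theorem for this solution that is uniform in the local shape of the polygon.
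\end{abstract}

\maketitle

\section{Introduction}

The pitch of a drum and the ground state energy of a particle confined to a planar region $\Omega$ are both determined by the smallest number $\lambda=\lambda_1$ for which
\begin{equation}\label{eq:evp}
 \int_\Omega\nabla u\cdot\nabla v=\lambda\int_\Omega uv\quad\text{for all }v\in H^1_0(\Omega)
\end{equation}
has a nonzero solution $u\in H^1_0(\Omega)$. Polygons are the standard test case for numerical methods, because their corners make the eigenfunctions singular.

For a fixed polygon the problem is well understood. Rohwedder, Schneider and Zeiser \cite{rsz} formulate preconditioned inverse iteration in function space, treat the discretization as a perturbation, and prove that the eigenfunctions have Besov regularity of every order. Adaptive wavelet solvers of this type converge at the rate of best $N$-term approximation \cite{drsz}. The $hp$ finite element method converges exponentially \cite{bgo}, and expansions in particular solutions \cite{bt} yield a hundred digits and more on selected polygons \cite{jones}.

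The constants in these results depend on the polygon. In addition, the bounds for preconditioned eigensolvers involve the gap $1-\lambda_1/\lambda_2$ and require a suitable starting vector \cite{kn}. This remains so for recent accelerated variants \cite{epic,rap} and for the larger region of convergence found in \cite{aksv}. Yet the gap is arbitrarily small already for a long rectangle, or for two equal squares joined by a thin corridor. Algorithms that converge on large classes of domains are known \cite{rs}, but they come without a bound on the cost.

We therefore ask what the eigenvalue costs when the polygon is part of the input. A benchmark is Bishop's theorem \cite{bishop} that the conformal map onto a simple $m$-gon can be computed in time linear in $m$ and nearly linear in $\log(1/\eps)$, independently of the shape. For the eigenvalue we know of no earlier bound that is even polynomial in $m$ and $\log(1/\eps)$ uniformly over simple polygons. We prove that a randomized algorithm needs only
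\[
 O\big(m\log^C(m/\eps)\big)
\]
operations in exact real arithmetic, with absolute constants (Theorem \ref{thm:main}). The dependence on $m$ is optimal up to logarithms. Any number of holes is allowed if the ratio of the inradius to the diameter of the smallest hole is added as a factor inside the logarithm.

Our first aim is to remove the gap and the starting vector. For matrices with nonpositive off-diagonal entries this was done by Ahmadinejad, Jambulapati, Saberi and Sidford \cite{ajss}. They let a shift approach the eigenvalue and maintain a diagonal scaling that makes the shifted matrix diagonally dominant. Discretizations of high order lack this sign pattern, while those of fixed order need a power of $1/\eps$ unknowns. We move the scaling into function space, following the point of view of \cite{rsz}. At each shift $\sigma$ the trial space is multiplied by an approximation of the \emph{gauge}, the solution of $\Delta w+\sigma w=0$ with boundary values $1$. The shifted form then becomes a weighted Dirichlet integral. As in \cite{orszag,bhv}, such an integral is preconditioned by a graph Laplacian, for which fast solvers exist \cite{st,ks}. The shifts are chosen in the manner of \cite{gh}.

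The second aim is a regularity theory that does not see the local shape of the polygon. We show that the gauge continues analytically, with a relative bound, along every segment in $\Omega$ that keeps away from the vertices. The segment may be far longer than the wavelength and than the distance to the boundary. This makes it possible to use a nonobtuse triangulation with $O(m)$ triangles \cite{bmr}, although its triangles may be arbitrarily thin.

The result concerns complexity. The exponent $C$ is large, rounding errors are not analyzed, and higher eigenvalues and other boundary conditions are not treated.

The paper is organized as follows. Section \ref{sec:op} fixes the notation, states the main theorem and introduces a normalized model case. Section \ref{sec:it} analyzes the iteration for an abstract trial space. Section \ref{sec:reg} proves the regularity of the gauge. In Section \ref{sec:app} we construct the trial space, count the operations and reduce general polygons to the model case.

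\section{Operator formulation and main result}\label{sec:op}

In this section we pose the computational problem and collect the elementary properties of the gauge.

A \emph{polygonal domain} is a bounded connected open set $\Omega\subset\mathbb R^2$ whose boundary consists of finitely many disjoint simple closed polygons. Their total number of vertices is $m$. We put
\[
 R=\max\Big\{1,\ \frac{\text{inradius of }\Omega}{\text{smallest diameter of a hole}}\Big\},
\]
and $R=1$ if there is no hole. An \emph{operation} is an arithmetic operation, comparison, square root or logarithm of real numbers, a memory access, or the drawing of a random number. The letters $C,c$ denote positive absolute constants that may change from line to line.

Let $V=H^1_0(\Omega)$, and let $(\cdot,\cdot)$ and $\|\cdot\|$ be the inner product and norm of $L_2(\Omega)$. The two sides of \eqref{eq:evp} define operators $A:V\to V^*$ and $E:L_2\to V^*$, so that the problem reads $Au=\lambda Eu$. Its eigenvalues are $\lambda_1<\lambda_2\le\dots$, and the Rayleigh quotient is $\mu(v)=\|\nabla v\|^2/\|v\|^2$.

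\begin{theorem}\label{thm:main}
There are an absolute constant $C$ and a randomized algorithm with the following property. Given a polygonal domain $\Omega$ and $0<\eps\le1/2$, it uses an expected number of at most
\[
 C\,m\log^C(mR/\eps)
\]
operations. With probability at least $0.99$ it returns a finite element function $v\in V\setminus\{0\}$ and its Rayleigh quotient, such that
\[
 \lambda_1\le\mu(v)\le(1+\eps)\lambda_1 .
\]
\end{theorem}

Every returned value is an upper bound for $\lambda_1$. Taking the best of several runs therefore reduces the failure probability geometrically. If $\phi$ is the angle in the energy inner product between $v$ and the first eigenfunction, then $1/\mu(v)\le\cos^2\phi/\lambda_1+\sin^2\phi/\lambda_2$. A successful run thus gives $\sin^2\phi\le\eps/(1-\lambda_1/\lambda_2)$, so even the cost of the eigenfunction depends only on the logarithm of the gap.

The factor $m$ cannot be avoided. For the regular $m$-gon in the unit circle, $\lambda_1$ tends to $5.78\ldots$ as $m\to\infty$. Moving any one vertex to the center gives a subdomain of the slit disc, for which $\lambda_1\ge\pi^2$. An algorithm must read a fixed fraction of the vertices, in expectation, to tell these cases apart.

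Until Section \ref{sec:red} we work in the following \emph{model case}. For some number $M$,
\begin{equation}\label{eq:model}
 \begin{gathered}
 \diam\Omega\le1,\qquad \lambda_1\le M,\qquad m\le M,\qquad 1/M\le\eps\le1/2,\\
 \text{every component of $\partial\Omega$ has diameter at least }1/M .
 \end{gathered}
\end{equation}
Then $|\Omega|\le1$ and $\lambda_1\ge\pi^2$. We write $\Lambda=\log M$ and assume that $M$ exceeds an absolute constant, which is chosen after all other constants. Factors $M^C$ in error bounds will be harmless, whereas the cost may only contain factors $\Lambda^C$.

A shift $\sigma$ is \emph{admissible} if $0\le\sigma\le\lambda_1-M^{-5}$. In this case $A_\sigma=A-\sigma E$ induces the norm $\|v\|_\sigma^2=\|\nabla v\|^2-\sigma\|v\|^2$ on $V$, and
\begin{equation}\label{eq:norms}
 (\lambda_1-\sigma)\|v\|^2\le(1-\sigma/\lambda_1)\|\nabla v\|^2\le\|v\|_\sigma^2\le\|\nabla v\|^2 .
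\end{equation}
We also use the algebra $\cB=H^1(\Omega)\cap L_\infty(\Omega)$ with the submultiplicative norm $\|v\|_\cB=\|\nabla v\|+\|v\|_\infty$.

\begin{definition}
For admissible $\sigma$ let $z_\sigma\in V$ solve $A_\sigma z_\sigma=\sigma E1$. The \emph{gauge} is $w_\sigma=1+z_\sigma$.
\end{definition}

Thus $\Delta w_\sigma+\sigma w_\sigma=0$ in $\Omega$ and $w_\sigma=1$ on $\partial\Omega$. The name comes from probability theory \cite{cz}. Identity \eqref{eq:gs} below is the classical ground state representation.

\begin{lemma}\label{lem:gauge}
For admissible $\sigma$ we have $1\le w_\sigma\le M^8$ and $\|w_\sigma\|_\cB\le M^C$. Moreover,
\begin{equation}\label{eq:gs}
 \|w_\sigma\psi\|_\sigma=\|w_\sigma\nabla\psi\|\quad\text{for all }\psi\in V\cap L_\infty .
\end{equation}
For $\sigma=\lambda_1-M^{-5}$ the function $z=z_\sigma$ satisfies
\begin{equation}\label{eq:last}
 \|z\|\ge cM^5,\qquad \mu(z)\le\lambda_1+CM^{-4},\qquad (1,z)\ge c\|z\|/M .
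\end{equation}
\end{lemma}

\begin{proof}
We drop the index $\sigma$. The operator $G=A^{-1}E$ preserves positivity and has norm $1/\lambda_1$ on $L_2$. Its kernel is dominated by the Green function of a unit disc, so $\|Gf\|_\infty\le C\|f\|$. Hence $z=\sum_{j\ge1}(\sigma G)^j1\ge0$ and $\|z\|\le\sigma/(\lambda_1-\sigma)\le M^6$. From $z=\sigma Gw$ we get
\[
 \|z\|_\infty\le CM(1+\|z\|),\qquad \|\nabla z\|^2=\sigma(w,z),
\]
which proves the first two bounds. For \eqref{eq:gs}, integrate $|\nabla(w\psi)|^2=w^2|\nabla\psi|^2+\nabla w\cdot\nabla(w\psi^2)$ and test the equation of $w$ with $w\psi^2\in V$.

Let $u_1\ge0$ be the normalized first eigenfunction. Since $u_1=\lambda_1Gu_1\le C\lambda_1$, we have $(1,u_1)\ge c/\lambda_1$. For $\sigma=\lambda_1-M^{-5}$ this gives $\|z\|\ge(z,u_1)=\sigma M^5(1,u_1)\ge cM^5$. Finally, $\mu(z)-\sigma=\sigma(1,z)/\|z\|^2\le M/\|z\|$ and $(1,z)\ge\|z\|^2/\|z\|_\infty$.
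\end{proof}

As $\Delta w_\sigma$ is bounded, $w_\sigma$ is continuous on $\overline\Omega$. It is smooth up to the boundary away from the vertices.

\section{Inverse iteration with a perturbed gauge}\label{sec:it}

In this section we state the iteration for an abstract trial space and prove its convergence, which is formulated in Theorem \ref{thm:it}. Let
\[
 K=\lceil8\log(8/\eps)\rceil\le9\Lambda .
\]

\begin{definition}\label{def:adequate}
Let $0<\delta<1$. A finite dimensional space $Y\subset V\cap L_\infty$ is \emph{$\delta$-adequate} if it has the following two properties.
\begin{enumerate}
\item[(a)] $\|v\|_\infty\le M\|\nabla v\|$ whenever $v$ is a sum of products of between $1$ and $K$ elements of $Y$.
\item[(b)] For all admissible $\sigma,\sigma'$ there is $\psi\in Y$ with $\|z_{\sigma'}/w_\sigma-\psi\|_\cB\le\delta$.
\end{enumerate}
\end{definition}

For a finite dimensional space $X\subset V$, let $y\in X$ be the Galerkin solution of $A_\sigma y=Ef$. We write $\mathrm{SOLVE}(X,\sigma,f)$ for any $\tilde y\in X$ with
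\begin{equation}\label{eq:solve}
 \|\tilde y-y\|_\sigma\le\delta\|y\|_\sigma .
\end{equation}
This routine will be realized in Section \ref{sec:cost}. The iteration reads as follows.

\medskip
\begin{algorithmic}
\STATE $\mathrm{GAUGE\_INVIT}(Y,\eps)\rightarrow v$
\STATE $\sigma:=0$, \ $\tw:=1$
\FOR{$k=0,\dots,K$}
 \STATE $X:=\tw Y$, \ $v:=1$
 \FOR{$i=1,\dots,\lceil5\Lambda\rceil$}
  \STATE $v:=\mathrm{SOLVE}(X,\sigma,v)$
 \ENDFOR
 \IF{$\mu(v)\le(1+\eps)\sigma$ or $k=K$}
  \STATE \textbf{return} $v$
 \ENDIF
 \STATE $\sigma:=\sigma+(\mu(v)-\sigma)/8$
 \STATE $\tw:=1+\sigma\,\mathrm{SOLVE}(X,\sigma,1)$
\ENDFOR
\end{algorithmic}
\medskip

Up to scaling, the inner loop is the perturbed iteration of \cite{rsz} for the pencil $(A_\sigma,E)$ on $X$. We use it only to determine $\lambda_1-\sigma$ within a constant factor, and this requires no gap.

\begin{theorem}\label{thm:it}
There is an absolute constant $c_1$ such that the following holds in the model case. If $\delta\le\exp(-c_1\Lambda^2)$ and $Y$ is $\delta$-adequate, then $\mathrm{GAUGE\_INVIT}$ returns $v$ with $\mu(v)\le(1+\eps)\lambda_1$. Moreover, at each call $\mathrm{SOLVE}(\tw Y,\sigma,\cdot)$ the function $\tw$ differs by at most $1/2$ from the gauge of an admissible shift, and
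\begin{equation}\label{eq:equiv}
 \tfrac14\|\tw\nabla\psi\|^2\le\|\tw\psi\|_\sigma^2\le2\|\tw\nabla\psi\|^2\quad\text{for all }\psi\in Y .
\end{equation}
For these two properties only the preceding calls need to satisfy \eqref{eq:solve}.
\end{theorem}

Thus every linear system is equivalent to a weighted Poisson problem, however close $\sigma$ is to $\lambda_1$. We first study a single shift.

\subsection{Analysis for a fixed shift}

\begin{lemma}\label{lem:one}
There is an absolute constant $c_0$ with the following property. Let $Y$ be $\delta$-adequate, $\sigma\ge0$ and $g=\lambda_1-\sigma\ge1/(16M)$. Let $X=\tw Y$, where
\[
 e:=\|\tw-w_\sigma\|_\cB+\delta\le M^{-c_0}.
\]
\begin{enumerate}
\item[(i)] For $\psi\in Y$ we have $\frac12\|\tw\nabla\psi\|^2\le\|\tw\psi\|_\sigma^2\le2\|\tw\nabla\psi\|^2$.
\item[(ii)] For each admissible $\sigma'$ there is $y\in X$ with $\|\nabla(z_{\sigma'}-y)\|\le M^Ce$, where $C$ does not depend on $c_0$.
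\item[(iii)] The inner loop produces $v$ with $g\le\mu(v)-\sigma\le4g$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $w=w_\sigma$. By property (a) and $w\ge1$,
\[
 \|(\tw-w)\psi\|_\sigma\le e\|\psi\|_\cB\le e(1+M)\|w\nabla\psi\| .
\]
Together with \eqref{eq:gs} and $|\tw/w-1|\le e$ this gives (i). For (ii) put $f=z_{\sigma'}/w$, so that $\|f\|_\cB\le M^C$. Take $\psi$ from property (b) and $y=\tw\psi$. Then $z_{\sigma'}-y=w(f-\psi)+(w-\tw)\psi$ has $\cB$-norm at most $M^Ce$.

For (iii), apply (ii) with $\sigma'=\lambda_1-M^{-5}$. If $c_0$ is large, the error is at most $1$. After normalization, \eqref{eq:last} yields $y\in X$ with
\[
 \|y\|=1,\qquad\mu(y)\le\lambda_1+CM^{-4},\qquad(1,y)\ge c/M .
\]
Let $\theta_j\ge g$ be the Galerkin eigenvalues of $(A_\sigma,E)$ on $X$, with $L_2$-orthonormal eigenfunctions $\varphi_j$. Let $\Pi$ be the orthogonal projector onto those with $\theta_j\le2g$. Then $g\|y-\Pi y\|^2\le\mu(y)-\lambda_1$, so $\|y-\Pi y\|\le CM^{-3/2}$. It follows that $(1,\Pi y)\ge c/(2M)$, and hence $\|\Pi1\|^2\ge M^{-3}$.

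Let $n=\lceil5\Lambda\rceil$, and multiply the result of each step by $g$, which does not affect Rayleigh quotients. With exact solves the result would be $\bar v=\sum_j(g/\theta_j)^n(1,\varphi_j)\varphi_j$. Its norm is at least $2^{-n}M^{-3/2}\ge M^{-6}$. Splitting the sum at $\theta_j=3g$ gives
\[
 \mu(\bar v)-\sigma\le3g\big(1+M^3(2/3)^{2n}\big)\le\tfrac72g .
\]
The scaled exact step does not increase $\|\cdot\|_\sigma$ on $X$, and it maps $1$ to an element of norm at most $\sqrt g$. By \eqref{eq:solve},
\[
 \|v-\bar v\|_\sigma\le\big((1+\delta)^n-1\big)\sqrt g\le2n\delta\sqrt g .
\]
In view of \eqref{eq:norms}, the relative error is at most $2n\delta M^6$ in both $\|\cdot\|_\sigma$ and $\|\cdot\|$. This proves the upper bound in (iii). The lower bound is $\mu(v)\ge\lambda_1$.
\end{proof}

\subsection{Convergence of the iteration}

\begin{proof}[Proof of Theorem \ref{thm:it}]
Let $\sigma_k,\tw_k$ be the values at the start of pass $k$, and let $\mu_k$ be the Rayleigh quotient computed in this pass. Put $g_k=\lambda_1-\sigma_k$ and $e_k=\|\tw_k-w_{\sigma_k}\|_\cB+\delta$. We show by induction that
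\begin{equation}\label{eq:ind}
 \eps\lambda_1/16\le g_k\le(7/8)^k\lambda_1,\qquad e_k\le M^{C'k}\delta,
\end{equation}
with an absolute constant $C'$ that does not depend on $c_1$. We take $c_1=9C'+c_0$. Since $k\le9\Lambda$, \eqref{eq:ind} then implies the hypotheses of Lemma \ref{lem:one}. The case $k=0$ holds because $w_0=1$.

Suppose that \eqref{eq:ind} holds and $\mu_k>(1+\eps)\sigma_k$. By Lemma \ref{lem:one}(iii),
\[
 4g_k\ge\mu_k-\sigma_k>\frac{\eps}{1+\eps}\mu_k\ge\frac{\eps\lambda_1}2 .
\]
Since $(7/8)^K\le\eps/8$, this forces $k<K$. The update of the shift gives $g_k/2\le g_{k+1}\le7g_k/8$, which proves the first part of \eqref{eq:ind} for $k+1$. Also $\sigma_{k+1}-\sigma_k\le g_k/2$, so that
\[
 \tfrac12\|v\|_{\sigma_k}^2\le\|v\|^2_{\sigma_{k+1}}\le\|v\|^2_{\sigma_k}\quad\text{for all }v\in V.
\]
Thus Lemma \ref{lem:one}(i) yields \eqref{eq:equiv} for the last call of the pass as well as for the calls of the inner loop.

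Let $z=z_{\sigma_{k+1}}$ and $\tilde z=\tw_{k+1}-1$. The Galerkin solution is the best approximation in $\|\cdot\|_{\sigma_{k+1}}$. Lemma \ref{lem:one}(ii), \eqref{eq:solve} and \eqref{eq:norms} therefore give $\|\nabla(z-\tilde z)\|\le M^Ce_k$. Property (b) with $\sigma=0$ provides $\psi\in Y$ with $\|z-\psi\|_\cB\le\delta$. The function $\tilde z-\psi$ is a sum of products of at most $k+1\le K$ elements of $Y$. By property (a),
\[
 \|z-\tilde z\|_\infty\le\delta+M\|\nabla(\tilde z-\psi)\|\le M^Ce_k .
\]
Hence $e_{k+1}\le M^{C'}e_k$, which completes the induction. The algorithm stops with $\mu_k\le(1+\eps)\sigma_k<(1+\eps)\lambda_1$.
\end{proof}

\section{Regularity of the gauge}\label{sec:reg}

To construct adequate spaces we need bounds for the gauge that involve neither the angles nor the local width of $\Omega$. For $x\in\Omega$ let $d(x)$ be the length of a shortest path in $\overline\Omega$ from $x$ to the set of vertices. Shortest paths bend only at vertices. This path is therefore a segment, and it meets $\partial\Omega$ only at its end.

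\begin{theorem}\label{thm:reg}
In the model case, let $w=w_\sigma$ with $\sigma$ admissible, and let $x\in\Omega$. Then
\begin{equation}\label{eq:grad}
 |\nabla w(x)|\le M^Cd(x)^{-1/2}.
\end{equation}
Let further $\mathbf e\in\mathbb R^2$, $|\mathbf e|\le d(x)$, be such that the open segment from $x-\mathbf e$ to $x+\mathbf e$ lies in $\Omega$. Then $\zeta\mapsto w(x+\zeta\mathbf e)$ extends holomorphically to the disc $|\zeta|<c_2/\Lambda$, where $c_2>0$ is an absolute constant, and on this disc
\begin{equation}\label{eq:seg}
 |w(x+\zeta\mathbf e)-w(x)|\le\tfrac12w(x).
\end{equation}
\end{theorem}

Estimate \eqref{eq:seg} is at once an analyticity bound and a Harnack inequality. General solutions of the Helmholtz equation oscillate on the scale $\sigma^{-1/2}$, which can be much shorter than $\mathbf e$. The condition $\sigma<\lambda_1$ prevents such oscillations along a channel.

\subsection{Local geometry and the gradient}

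The following lemma holds for every polygonal domain.

\begin{lemma}\label{lem:geo}
Let $x\in\Omega$ and $r=d(x)$. The component of $\Omega\cap B(x,r)$ containing $x$ is cut out of $B(x,r)$ by disjoint open chords that lie in $\partial\Omega$. At most two of them have distance less than $r/2$ from $x$. These bound a set $S(x)\ni x$ which is the plane, a half plane, a strip, or a wedge with apex outside $B(x,r)$. The component of $\Omega\cap B(x,r/2)$ containing $x$ is $S(x)\cap B(x,r/2)$.
\end{lemma}

\begin{proof}
Suppose that a ray from $x$ meets $\partial\Omega$ within $B(x,r)$. The first point of contact is not a vertex, so the ray crosses an edge transversally there. Nearby rays meet the same edge first. Consider the open chord of $B(x,r)$ on the line through this edge. The points of the chord that lie on the edge and are first points of contact form a set that is both open and closed in the chord. So they fill the chord. Different chords are therefore seen from $x$ under disjoint angles. A chord at distance less than $r/2$ is seen under an angle greater than $2\pi/3$, so there are at most two of these.
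\end{proof}

In the rest of this section $r=d(x)\le1$ and $\rho=\dist(x,\partial\Omega)$, and $x_0$ is a boundary point nearest to $x$.

\begin{proof}[Proof of \eqref{eq:grad}]
Let $z=w-1$, so that $0\le-\Delta z\le M^9$. For $t\le1/(2M)$ the boundary component through $x_0$ reaches the circle $\partial B(x_0,t)$. By Beurling's estimate \cite[Ch.~III]{gm}, the harmonic measure of $\partial\Omega\setminus B(x_0,t)$ at $x$ is then at most $C(\rho/t)^{1/2}$. The function $z+M^9|\cdot-x_0|^2/4$ is subharmonic, and $z$ vanishes on $\partial\Omega$. Hence
\begin{equation}\label{eq:beur}
 z(x)\le CM^9\int_0^1t\Big(\frac{\rho}{\min\{t,1/(2M)\}}\Big)^{1/2}dt\le M^C\rho^{1/2}.
\end{equation}
This holds at every point of $\Omega$. The interior gradient estimate reads
\[
 |\nabla z(x)|\le C\rho^{-1}\sup_{B(x,\rho)}z+C\rho M^9,
\]
and it gives \eqref{eq:grad} if $\rho\ge r/16$.

If $\rho<r/16$, let $y$ be the distance from the line bounding $S(x)$ at $x_0$. The set $S(x)\cap B(x_0,r/4)$ lies in a half disc. We have $z=0$ on the straight part of its boundary, and $z\le M^Cr^{1/2}$ on the rest by \eqref{eq:beur}. The maximum principle gives $z\le M^Cr^{1/2}\chi+M^9y(1-y)/2$ there, where $\chi$ is the harmonic measure of the semicircle in the half disc. On $B(x,\rho)$ we have $\chi\le C\rho/r$, so $z\le M^C\rho r^{-1/2}$. The interior estimate again gives \eqref{eq:grad}.
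\end{proof}

\subsection{Analysis in a channel}

In logarithmic polar coordinates a piece of a thin wedge becomes a long rectangle. We treat this case by separation of variables. Let $\Lambda_1=1600\Lambda$, so that $M^8e^{-\Lambda_1/200}=1$.

\begin{lemma}\label{lem:chan}
Let $\ell,\omega>0$, $\kappa,\sigma\ge0$ and $\nu=\pi/\omega$ satisfy
\begin{equation}\label{eq:chan}
 \kappa\ell\le\frac18,\qquad\omega\le\frac{\ell}{12\Lambda_1},\qquad\sigma e^{\kappa\ell}\le\nu^2+\frac{40}{\ell^2}.
\end{equation}
Let $W(\xi,y)$ be a smooth solution of $\Delta W+\sigma e^{2\kappa\xi}W=0$ on $[-\ell,\ell]\times[0,\omega]$, with $1\le W\le M^8$ and $W=1$ for $y\in\{0,\omega\}$. Then $W$ extends continuously, and holomorphically in $\xi$, to $|\xi|<\ell/(6\Lambda_1)$. The extension satisfies
\[
 |W(\xi,y)|\le C\,W(0,y_0)\quad\text{whenever }0\le y\le2y_0\le\omega .
\]
\end{lemma}

\begin{proof}
Expand $W=1+\sum_{n\ge1}Z_n(\xi)\sin(n\nu y)$. On $[-\ell,\ell]$ we have $|Z_n|\le2M^8$ and $Z_1\ge0$, and
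\[
 -Z_n''+q_nZ_n=f_n,\qquad q_n=n^2\nu^2-\sigma e^{2\kappa\xi},\qquad f_n=\frac{2(1-(-1)^n)}{n\pi}\,\sigma e^{2\kappa\xi}.
\]
In particular each $Z_n$ is entire. Put $\beta_n=q_n(0)$. The last condition in \eqref{eq:chan} gives $0\le\sigma\kappa\ell\le\beta_1+40/\ell^2$. For complex $|\xi|\le\ell$ we have $|e^{2\kappa\xi}-1|\le3\kappa|\xi|\le1/2$, and therefore
\begin{equation}\label{eq:q}
 |q_n(\xi)-\beta_n|\le3\frac{|\xi|}{\ell}\Big(\beta_1+\frac{40}{\ell^2}\Big).
\end{equation}

\emph{Decaying modes.} Suppose that $\beta_n=\theta^2$ with $\theta\ge\Lambda_1/\ell$. We claim that
\begin{equation}\label{eq:ev}
 |Z_n(\xi)|\le C\Big(\frac{\sigma}{n\theta^2}+M^8e^{-\theta\ell/200}\Big)\quad\text{for }|\xi|\le\ell/100 .
\end{equation}
Let $\gamma=\ell/50$ and $D=\{|\re\xi|+|\im\xi|\le\gamma\}$. By \eqref{eq:q}, $|q_n-\theta^2|\le\theta^2/8$ on $D$. For $\varphi$ continuous on $D$ and holomorphic inside, define
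\[
 \Gamma\varphi(\xi)=\frac1{2\theta}\int_{-\gamma}^\xi e^{-\theta(\xi-t)}\varphi(t)\,dt+\frac1{2\theta}\int_\xi^\gamma e^{-\theta(t-\xi)}\varphi(t)\,dt .
\]
Then $-(\Gamma\varphi)''+\theta^2\Gamma\varphi=\varphi$. We use the norm $\sup_D|\varphi|/\Psi$ with the weight
\[
 \Psi(\xi)=\frac{\sigma}{n\theta^2}+M^8e^{-\theta(\gamma-|\re\xi|)/2}.
\]
The straight paths of integration have slope at most $1$ in modulus, and $\Psi(t)\le\Psi(\xi)e^{\theta|\re(\xi-t)|/2}$. So $\Gamma$ has norm at most $2\sqrt2/\theta^2$. On $[-\gamma,\gamma]$,
\[
 Z_n=\alpha_-e^{-\theta(\gamma+\xi)}+\alpha_+e^{-\theta(\gamma-\xi)}+\Gamma f_n+\Gamma\big((\theta^2-q_n)Z_n\big)
\]
with constants $\alpha_\pm$. Evaluating at $\pm\gamma$ and using $\theta\gamma\ge1$, we find $|\alpha_\pm|\le C(M^8+\sigma/(n\theta^2))$. Thus the first three terms have norm at most $C$. The operator in the last term has norm less than $1/2$, both on $D$ and on $[-\gamma,\gamma]$. The fixed point on $D$ therefore agrees with $Z_n$ and is bounded by $C\Psi$. This proves \eqref{eq:ev}.

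By \eqref{eq:chan} we have $\sigma\le2\nu^2$. For $n\ge2$ it follows that $\beta_n\ge n^2\nu^2/2\ge(n\Lambda_1/\ell)^2$. Hence
\begin{equation}\label{eq:high}
 \sum_{n\ge2}|Z_n(\xi)|\le C\sum_{n\ge2}\big(n^{-3}+M^{8(1-n)}\big)\le C\quad\text{for }|\xi|\le\ell/100 .
\end{equation}

\emph{The first mode.} Let $\bar\beta=\max\{\beta_1,\Lambda_1^2/\ell^2\}$ and $\gamma_1=\bar\beta^{-1/2}/6$. On the disc $|\xi|\le\gamma_1$ we have $|q_1|\le7\bar\beta$ by \eqref{eq:q}, and $|f_1-f_1(0)|\le f_1(0)/2$. Write
\[
 Z_1(\xi)=\varphi(\xi)+\int_0^\xi(\xi-t)q_1Z_1\,dt,\qquad\varphi(\xi)=Z_1(0)+Z_1'(0)\xi-\int_0^\xi(\xi-t)f_1\,dt .
\]
On this disc the first integral operator has norm at most $1/8$ in the maximum norm, and
\[
 |\varphi|\le N_0:=Z_1(0)+\gamma_1|Z_1'(0)|+\tfrac34\gamma_1^2f_1(0).
\]
Hence $|Z_1-\varphi|\le N_0/7$. Choose $\xi=\pm\gamma_1$ such that $Z_1'(0)\xi\le0$. Positivity of $Z_1$ gives
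\[
 0\le Z_1(0)-\gamma_1|Z_1'(0)|-\tfrac14\gamma_1^2f_1(0)+\tfrac17N_0\le\tfrac43Z_1(0)-\tfrac4{21}N_0 .
\]
So $N_0\le7Z_1(0)$. This shows that $|Z_1|\le8Z_1(0)$ on the disc, and that $\sigma/\bar\beta\le CZ_1(0)$. If $\bar\beta=\Lambda_1^2/\ell^2$, the disc has radius $\ell/(6\Lambda_1)$. Otherwise \eqref{eq:ev} applies with $n=1$ and $\theta^2=\bar\beta$. In both cases
\[
 |Z_1(\xi)|\le C(1+Z_1(0))\quad\text{for }|\xi|\le\ell/(6\Lambda_1).
\]

The series for $W$ thus converges uniformly for these $\xi$, and $|W(\xi,y)|\le C+CZ_1(0)\sin(\nu y)$. For $y\le2y_0\le\omega$ we have $\sin(\nu y)\le\pi\sin(\nu y_0)$. By \eqref{eq:high}, $Z_1(0)\sin(\nu y_0)\le W(0,y_0)+C$. Since $W\ge1$, the assertion follows.
\end{proof}

\subsection{Continuation along segments}

We use the following standard fact in dimensions $n=2$ and $n=4$.

\begin{enumerate}
\item[(H)] Let $\Delta u+\varsigma u=0$ in a ball $B(x,t)\subset\mathbb R^n$, where $\varsigma\in\mathbb C$ and $|\varsigma|t^2\le100$. Then $u$ extends holomorphically to the complex ball of radius $ct$ about $x$. The extension is bounded by $C\sup|u|$, and by $Cu(x)$ if $u\ge0$ and $\varsigma\ge0$.
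\end{enumerate}

Indeed, $u(x')\cosh(\sqrt\varsigma\,x_{n+1})$ is harmonic in $n+1$ variables, and its Poisson integral over the sphere of radius $t/2$ provides the extension. This formula also preserves holomorphic dependence on a parameter. Note that $\sigma t^2\le6$ whenever $\Omega$ contains a disc of radius $t$, because $\sigma<\lambda_1$.

\begin{proof}[Proof of \eqref{eq:seg}]
It suffices to find an extension to $|\zeta|<c/\Lambda$ that is bounded by $Cw(x)$. The Schwarz lemma then gives \eqref{eq:seg} on a smaller disc. Put $r_0=r/(1000\Lambda_1)$. If $\rho\ge r_0$, we apply (H) in $B(x,\rho)$ and are done.

Let $\rho<r_0$. Choose Cartesian coordinates in which the chord through $x_0$ lies on the first axis and $x=(x_1,\rho)$. The segment does not cross this chord, so $\mathbf e=(e_1,e_2)$ satisfies $|e_2|\le\rho$.

Suppose first that no other chord has distance less than $4r_0$ from $x$. Then the upper half disc of radius $3r_0$ about $x_0$ lies in $\Omega$. In it, $u(\xi,y)=w(\xi,y)-\cos(\sqrt\sigma y)$ is a nonnegative solution of the Helmholtz equation that vanishes for $y=0$. Its odd extension is analytic. Therefore
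\[
 U(\xi,\mathbf y)=u(\xi,|\mathbf y|)/|\mathbf y|,\qquad \mathbf y\in\mathbb R^3,
\]
is a smooth nonnegative solution of $\Delta U+\sigma U=0$ in a ball of radius $3r_0$ in $\mathbb R^4$. We apply (H) to $U$ at $(x_1,\rho,0,0)$ with radius $2r_0$, and use
\[
 w(\xi,y)=\cos(\sqrt\sigma y)+yU(\xi,y,0,0).
\]
At $x+\zeta\mathbf e$ with $|\zeta|<c/\Lambda$ we have $|y|\le2\rho$. So $|w|\le C+C\rho U(x_1,\rho,0,0)\le Cw(x)$ there.

Suppose now that a second chord has distance $\rho'<4r_0$ from $x$, so that $\rho\le\rho'$. If $S(x)$ is a wedge, place the origin at its apex, with $x_1>0$. Put $\kappa=1/|x|\le1/r$, and let $(\xi,y)$ describe the point with modulus $e^{\kappa\xi}/\kappa$ and argument $\kappa y$. Then $S(x)=\{0<y<\omega\}$ and $x$ has coordinates $(0,y_0)$, where
\[
 \kappa y_0=\arcsin(\kappa\rho),\qquad\kappa(\omega-y_0)=\arcsin(\kappa\rho').
\]
If $S(x)$ is a strip, we take $\kappa=0$ and Cartesian coordinates. In both cases $\rho\le y_0\le\omega/2\le4r_0$.

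Let $\ell=r/8$. The rectangle $|\xi|\le\ell$, $0<y<\omega$ describes a subset of $S(x)\cap B(x,r/2)\subset\Omega$. The coordinates are conformal with area element $e^{2\kappa\xi}\,d\xi\,dy$, so $w$ becomes a function $W$ as in Lemma \ref{lem:chan}. The first two conditions in \eqref{eq:chan} hold. For the third, use the product of sines on $[\ell/2,\ell]\times[0,\omega]$ as a trial function. It gives
\[
 \sigma<\lambda_1\le e^{-\kappa\ell}(\nu^2+4\pi^2/\ell^2).
\]

On $B(x,\rho/2)$ we have $|\xi|\le\rho\le\ell/(12\Lambda_1)$ and $y\le2y_0$. For complex $|\tau|<\ell/(12\Lambda_1)$, Lemma \ref{lem:chan} therefore defines a function $w^\tau=W(\xi+\tau,y)$ on this disc. It is holomorphic in $\tau$ and bounded by $Cw(x)$. In Cartesian coordinates it solves
\[
 \Delta w^\tau+\sigma e^{2\kappa\tau}w^\tau=0 .
\]
This is clear for real $\tau$, where $w^\tau$ is a dilate or translate of $w$, and it follows for complex $\tau$ by continuation of the weak form. By (H), $w^\tau(x')$ extends holomorphically in $(\tau,x')$ to $|x'-x|<c\rho$, with the bound $Cw(x)$.

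Finally, for small real $\zeta$ we have $w(x+\zeta\mathbf e)=w^\tau(x')$, where for a wedge
\[
 e^{\kappa\tau}=1+\zeta e_1/x_1,\qquad x'=\big(x_1,(\rho+\zeta e_2)e^{-\kappa\tau}\big),
\]
and for a strip $\tau=\zeta e_1$, $x'=(x_1,\rho+\zeta e_2)$. In the wedge $\kappa x_1\ge1/2$. Since $|e_1|\le r$ and $|e_2|\le\rho$, these are holomorphic functions of $\zeta$ for $|\zeta|<c$, with $|\tau|\le C|\zeta|r$ and $|x'-x|\le C|\zeta|\rho$. The composition is the required extension for $|\zeta|<c/\Lambda$.
\end{proof}

\section{Application to graded spaces of high order}\label{sec:app}

In this section we construct an adequate space of dimension $O(m\Lambda^{10})$, realize $\mathrm{SOLVE}$ in nearly linear time, and remove the assumptions \eqref{eq:model}. We use two published algorithms.

\begin{enumerate}
\item[(T)] (Bern, Mitchell and Ruppert \cite{bmr}.) A polygonal domain with $m$ vertices has a conforming triangulation into $O(m)$ triangles without obtuse angles. It can be computed with $O(m\log^2m)$ operations.
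\item[(L)] (Kyng and Sachdeva \cite{ks}.) Let $L$ be the Laplacian of a connected graph with $n$ vertices and $n'$ edges of arbitrary positive weights. In expected time $O(n'\log^3n)$ one can compute a sparse Cholesky factorization of a symmetric matrix $\tilde L$, with an expected number of $O(n'\log^3n)$ entries, such that $\frac12L\le\tilde L\le\frac32L$ with probability at least $1-1/n$.
\end{enumerate}

\subsection{Discretization}

Fix a triangulation as in (T). For a triangle $T$ let $b$ be the length of a shortest side and $a$ the height over it. In suitable Cartesian coordinates the vertices are $(0,0)$, $(a,b_0)$ and $(a,b_0+b)$. Here $-b\le b_0\le0$ because $T$ is nonobtuse, and $b\le2a$ because the side is shortest. We parametrize $T$ by
\[
 \Phi(s,t)=\big(as,\ s(b_0+bt)\big),\qquad0\le s,t\le1 .
\]

For $x\in T$ let $d_T(x)$ be the distance to the nearest vertex of $T$. No vertex of $T$ lies in the open disc whose diameter is the opposite side. On each side, $d_T$ is therefore the distance to the nearer endpoint. So the functions $d_T$ fit together to a continuous function that is $1$-Lipschitz along segments in $\overline\Omega$ and vanishes at the vertices of $\Omega$. It is thus a lower bound for $d$. With $\underline s=\min\{s,1-s\}$ and $\underline t=\min\{t,1-t\}$, we obtain at $x=\Phi(s,t)$
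\begin{equation}\label{eq:d}
 d(x)\ge d_T(x)\ge\max\{a\underline s,\ bs\underline t\}.
\end{equation}

Let $p$ be the smallest power of two with $p\ge8c_1\Lambda^2$, and put $h=2^{-p}$ and $\eta=c_2/(25\Lambda)$. We divide $[0,1]$ at the points
\[
 \tfrac12(1+\eta)^{-j},\qquad1-\tfrac12(1+\eta)^{-j},\qquad j=0,1,\dots,
\]
stopping as soon as the two \emph{end intervals} have length at most $h$. Every other interval $I$ is called \emph{inner} and has length $|I|=\eta\dist(I,\{0,1\})$. There are $O(p/\eta)=O(\Lambda^3)$ intervals. The \emph{cells} are the sets $Q=\Phi(I\times J)$, where $I,J$ are intervals of this partition. They are convex, and their number is $O(m\Lambda^6)$. A cell is inner if $I$ and $J$ are.

\begin{definition}
$Y_q$ is the space of continuous functions $v$ on $\overline\Omega$ that vanish on $\partial\Omega$ and for which $v\circ\Phi$ is a polynomial of degree at most $q$ in each variable on every $I\times J$.
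\end{definition}

In each cell we take the tensor product Chebyshev--Lobatto nodes of degree $p$. Since $p$ is a power of two, they are computed by square roots. Partition and nodes are symmetric, so they match across the sides of the triangles. All nodes with $s=0$ coincide. The values at the nodes in $\Omega$ are the coordinates of $Y_p$, and $\cI$ denotes nodal interpolation.

For $Q=\Phi(I\times J)$ put
\[
 \bar s=\max I,\qquad\ell_1=a|I|,\qquad\ell_2=b\bar s|J|,\qquad\alpha_Q=\ell_2/\ell_1 .
\]
Let $\hat v$ be $v\circ\Phi$, transported affinely from $I\times J$ to the unit square, and let $\vartheta=s/\bar s$. The area element on the unit square is $\ell_1\ell_2\vartheta$. Since $|b_0+bt|\le2a$,
\begin{equation}\label{eq:metric}
 |\nabla v|^2\sim\ell_1^{-2}(\partial_1\hat v)^2+(\ell_2\vartheta)^{-2}(\partial_2\hat v)^2
\end{equation}
with absolute constants. We write $D_{Q,i}(v)$ for the sum of the squared differences of $\hat v$ over all pairs of nodes that are neighbors in direction $i$.

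\begin{lemma}\label{lem:discrete}
For $q\ge2$ we have $Y_q\subset V$ and
\begin{equation}\label{eq:sob}
 \|v\|_\infty\le Cq^C\Lambda^3\sqrt m\,\|\nabla v\|\quad\text{for all }v\in Y_q .
\end{equation}
For $v\in Y_p$ and every cell $Q$,
\begin{equation}\label{eq:graph}
 p^{-C}\int_Q|\nabla v|^2\le\alpha_QD_{Q,1}(v)+\alpha_Q^{-1}D_{Q,2}(v)\le p^C\int_Q|\nabla v|^2 .
\end{equation}
\end{lemma}

\begin{proof}
If $0\notin I$, then $1/2\le\vartheta\le1$. If $0\in I$, then $\vartheta$ is the first variable of the unit square, and $\partial_2\hat v$ vanishes at $\vartheta=0$. In both cases Markov's inequality gives $\|\partial_2\hat v/\vartheta\|_\infty\le2q^2\|\partial_2\hat v\|_\infty$. In particular $\nabla v$ is bounded and $v\in V$. By the same inequality, a polynomial of degree $q$ in each variable keeps half of its maximal modulus on a square of side $cq^{-2}$. Hence, by \eqref{eq:metric}, the quantities
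\[
 \int_Q|\nabla v|^2,\qquad\alpha_Q\|\partial_1\hat v\|_\infty^2+\alpha_Q^{-1}\|\partial_2\hat v\|_\infty^2,\qquad|Q|\sup_Q|\nabla v|^2
\]
agree up to factors $q^C$.

Let $q=p$. Every nodal difference in direction $1$ is at most $\|\partial_1\hat v\|_\infty$. Conversely, the nodal values of $\hat v-\hat v(0,\cdot)$ are at most $pD_{Q,1}(v)^{1/2}$ in modulus. The Lebesgue constant of the nodes is $O(\log^2p)$, so Markov's inequality gives $\|\partial_1\hat v\|_\infty^2\le p^CD_{Q,1}(v)$. The same holds in direction $2$, and \eqref{eq:graph} follows.

For \eqref{eq:sob} fix $x\in\Omega$. Let $l_Q(\phi)$ be the length of the intersection of $Q$ with the ray from $x$ in direction $\phi$. As $Q$ is convex, polar coordinates give $\int_0^{2\pi}l_Q^2\,d\phi\le2|Q|$. So there is a direction for which $\sum_Ql_Q^2/|Q|$ is at most the number of cells. Integration along this ray yields
\[
 |v(x)|\le\sum_Ql_Q\sup_Q|\nabla v|\le q^C\Big(\sum_Q\frac{l_Q^2}{|Q|}\Big)^{1/2}\|\nabla v\| .\qedhere
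\]
\end{proof}

\begin{theorem}\label{thm:approx}
In the model case, $Y_p$ is $\delta$-adequate with $\delta=\exp(-c_1\Lambda^2)$. Moreover, $\max_Qw_\sigma\le C\min_Qw_\sigma$ for every cell $Q$ and every admissible $\sigma$.
\end{theorem}

\begin{proof}
Property (a) follows from \eqref{eq:sob} with $q=Kp$, since $m\le M$ and $M$ is large.

Let $f=z_{\sigma'}/w_\sigma$ and $F=f\circ\Phi$. By \eqref{eq:grad} and \eqref{eq:d}, $|\nabla f|\le M^Cd_T^{-1/2}$. Hence $|\partial_sF|\le M^C(a/\underline s)^{1/2}$ and $|\partial_tF|\le M^C(bs/\underline t)^{1/2}$. The largest oscillations $o_1,o_2$ of $F$ along the coordinate lines of a cell therefore satisfy
\begin{equation}\label{eq:osc}
 o_1\le M^C\ell_1^{1/2},\qquad o_2\le M^C\ell_2^{1/2}.
\end{equation}
The same bounds hold for $w_\sigma$.

By \eqref{eq:d}, Theorem \ref{thm:reg} applies at interior points of $T$ with $\mathbf e=\frac13\underline s\,\partial_s\Phi$ and with $\mathbf e=\underline t\,\partial_t\Phi$. Let $I$ be inner and $0<t<1$. By the choice of $\eta$, the function $F(\cdot,t)$ is holomorphic and bounded by $M^C$ on the disc of radius $8|I|$ about the midpoint of $I$. The same holds with the variables exchanged. Moreover, $w_\sigma$ varies by at most a factor $3$ along each coordinate line of an inner cell, and so by at most a factor $9$ on the cell.

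Let $\cI_1,\cI_2$ be the interpolation operators in the two variables. On an inner cell, comparison with Taylor polynomials shows that $\hat f-\cI_i\hat f$ and $\partial_i(\hat f-\cI_i\hat f)$ are bounded by $M^C16^{-p}$. We use
\[
 \hat f-\cI_1\cI_2\hat f=(\hat f-\cI_1\hat f)+\cI_1(\hat f-\cI_2\hat f),
\]
the same identity with the indices exchanged, and Markov's inequality. This gives
\begin{equation}\label{eq:c1}
 \|\hat f-\cI_1\cI_2\hat f\|_{W^1_\infty}\le M^C16^{-p}\quad\text{on inner cells}.
\end{equation}

On any other cell, freeze each variable that ranges over an end interval at the inner endpoint of that interval. By \eqref{eq:osc} this changes $f$ and $w_\sigma$ by at most $M^Ch^{1/2}\le1/2$. The frozen functions are constants or traces from an inner cell. This proves the assertion on $w_\sigma$ for all cells, and it shows that
\[
 \|f-\cI f\|_\infty\le M^Ch^{1/2}.
\]

We claim that $\int_Q|\nabla(f-\cI f)|^2\le M^Ch^{1/2}$ for every cell. If $\ell_1\ell_2>h$, the cell is inner and $h\le\alpha_Q\le1/h$. The claim then follows from \eqref{eq:metric} and \eqref{eq:c1}.

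Let $\ell_1\ell_2\le h$. Then $|Q|\le h$, so $\int_Q|\nabla f|^2\le M^C\int_Qd_T^{-1}\le M^Ch^{1/2}$. By \eqref{eq:graph},
\[
 \int_Q|\nabla\cI f|^2\le p^C\big(\alpha_Qo_1^2+\alpha_Q^{-1}o_2^2\big).
\]
If $d_T\ge h^{1/2}$ on $Q$, then $o_i\le M^Ch^{-1/4}\ell_i$, and the right-hand side is at most $M^Ch^{-1/2}\ell_1\ell_2\le M^Ch^{1/2}$. Otherwise $d_T<h^{1/2}$ at some point $\Phi(s,t)$ of $Q$. Either $\ell_1\le h$, or $I$ is inner and $\ell_1\le a\underline s$. Either $\ell_2\le h$, or $J$ is inner, $0\notin I$ and $\ell_2\le2bs\underline t$. By \eqref{eq:d} we obtain $\ell_1,\ell_2\le2h^{1/2}$. Now \eqref{eq:osc} bounds the right-hand side by $M^C(\ell_1+\ell_2)\le M^Ch^{1/2}$. This proves the claim.

Summation over the cells gives $\|f-\cI f\|_\cB\le M^C2^{-p/4}\le\exp(-c_1\Lambda^2)$, which is property (b).
\end{proof}

\subsection{Cost in the model case}\label{sec:cost}

We run $\mathrm{GAUGE\_INVIT}$ with $Y=Y_p$ and represent $\tw\psi\in X$ by the nodal values of $\psi$. In every pass, $\tw-1$ lies in $Y_{Kp}$. The contributions of a cell to the stiffness matrix, the mass matrix and the load vector are therefore integrals of polynomials in $s$, $t$ and $1/s$ of degree $O(\Lambda^3)$. The terms with $1/s$ cancel if $0\in I$. All these integrals have closed forms, so assembly costs $m\Lambda^C$ operations. The same bound holds for a matrix--vector product and for a Rayleigh quotient.

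Let $w_Q$ be the larger of $1$ and the value of $\tw$ at some point of $Q$. The form
\[
 L(\psi)=\sum_Qw_Q^2\big(\alpha_QD_{Q,1}(\psi)+\alpha_Q^{-1}D_{Q,2}(\psi)\big)
\]
belongs to the Laplacian of a connected graph with $O(m\Lambda^{10})$ edges. Here the nodes on $\partial\Omega$ are merged into one vertex, at which $\psi=0$. By Theorems \ref{thm:it} and \ref{thm:approx}, $\tw$ is comparable to $w_Q$ on $Q$. Thus \eqref{eq:equiv} and \eqref{eq:graph} show that
\[
 \Lambda^{-C}L(\psi)\le\|\tw\psi\|_\sigma^2\le\Lambda^CL(\psi)\quad\text{for all }\psi\in Y_p
\]
at every call of $\mathrm{SOLVE}$.

In each pass we compute $\tilde L$ by (L) and use it as the preconditioner of a Richardson iteration with a fixed step length $\Lambda^{-C}$, started at zero. If the bounds in (L) hold, each step reduces the error in $\|\cdot\|_\sigma$ by a factor $1-\Lambda^{-C}$. Since $\log(1/\delta)=c_1\Lambda^2$, a fixed number $\Lambda^C$ of steps achieves \eqref{eq:solve}. The graph has at least $p^2$ vertices. So the probability that one of the at most $K+1$ factorizations fails is less than $0.01$. We have proved the following result.

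\begin{theorem}\label{thm:cost}
In the model case, $\mathrm{GAUGE\_INVIT}(Y_p,\eps)$ can be carried out with an expected number of $m\Lambda^C$ operations, including the triangulation. With probability at least $0.99$ it returns $v\in V\setminus\{0\}$ with $\mu(v)\le(1+\eps)\lambda_1$.
\end{theorem}

The lengths of all loops are fixed by $M$ and $\eps$, and a run is abandoned if a division by zero occurs. The bound on the cost therefore also holds if $\lambda_1$ or the boundary components violate \eqref{eq:model}.

\subsection{Reduction of general polygons to the model case}\label{sec:red}

The diameter of $\Omega$ may be arbitrarily large compared with $\lambda_1^{-1/2}$. We show that it suffices to examine neighborhoods of the vertices.

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Scaling.} Triangulate $\Omega$ by (T), and scale it so that the largest of the lengths $b$ is $1$. One triangle then contains a disc of radius $c$, and every triangle lies in a strip of width $1$. So $\Omega$ covers at most half of any square of side $Cm$. Domain monotonicity and the Poincar\'e inequality on these squares give
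\[
 c\,m^{-2}\le\lambda_1\le C .
\]
The inradius lies between $c$ and $Cm$, and every hole has diameter at least $c/R$. Choose $H=Cm\eps^{-1/2}$ so large that $H$ exceeds the inradius and $2\pi^2/H^2\le\eps\lambda_1$.

\emph{Localization.} We use Lieb's averaging argument \cite{lieb}. Let $\varphi$ be the normalized first eigenfunction of a square of side $H$, extended by zero. Then
\[
 \int_{\mathbb R^2}\|\nabla(u_1\varphi(\cdot-y))\|^2\,dy=\lambda_1+\frac{2\pi^2}{H^2},\qquad\int_{\mathbb R^2}\|u_1\varphi(\cdot-y)\|^2\,dy=1 .
\]
Hence some component $U$ of the intersection of $\Omega$ with a square of side $H$ satisfies $\lambda_1(U)\le(1+\eps)\lambda_1$. Fix $x\in U$, so that $U\subset B(x,2H)$.

We claim that $U$ can be translated within $\Omega$ until $d(x)\le8H$. Consider any $x'\in\Omega$ with $d(x')\ge8H$. Two chords of Lemma \ref{lem:geo} have distance less than $d(x')/4$ from $x'$, since otherwise $\Omega$ would contain a disc of radius $H$. So $S(x')$ is a strip or a wedge. Points $x''$ near $x'$ see the same two edges at distance less than $d(x'')/2$, so $S$ is locally constant on $\{d\ge8H\}$.

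Now suppose that $d(x)>8H$. As $U$ is connected, it lies in $S=S(x)$. Choose a unit vector $\mathbf e$ with $S+t\mathbf e\subset S$ for all $t\ge0$, and let $t$ increase from $0$. As long as $d(x+t\mathbf e)\ge8H$, we have $S(x+t\mathbf e)=S$ and hence
\[
 U+t\mathbf e\subset S\cap B(x+t\mathbf e,2H)\subset\Omega .
\]
In particular $x+t\mathbf e$ stays away from $\partial\Omega$. Since $\Omega$ is bounded, the value $d(x+t\mathbf e)=8H$ is reached. This proves the claim.

After this translation, join $x$ to its nearest vertex by a half-open segment in $\Omega$. Together with $U$ it forms a connected subset of $\Omega$ within distance $10H$ of that vertex.

\emph{The pieces.} Sort the first coordinates of the vertices and cover them greedily by disjoint intervals of length $H$. Do the same for the second coordinates. Enlarge each interval on both sides by between $11H$ and $12H$, so that its ends are not coordinates of vertices. Each vertex lies in one product of original intervals. We call the open product $D$ of the corresponding enlarged intervals its \emph{box}. Every point of the plane lies in $O(1)$ distinct boxes.

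A \emph{piece} is a component of $\Omega\cap D$, for some box $D$, that has a vertex of $\Omega$ on its boundary. Pieces are polygonal domains of diameter at most $CH$, and their holes are holes of $\Omega$. By the previous step, one piece $\Omega_*$ contains $U$. Hence
\[
 \lambda_1\le\lambda_1(\Omega_*)\le(1+\eps)\lambda_1 .
\]

Suppose that a piece has $j\ge1$ vertices of $\Omega$ on its boundary. At most $2j$ of its edges end in these vertices. Every other edge on $\partial\Omega$ crosses $D$ completely and cuts off a corner of $D$. Different such edges cut off different corners, so there are at most four. The edges on $\partial D$ alternate with those already counted, except at the corners of $D$. So the piece has $O(j)$ edges, and all pieces together have $O(m)$ edges.

To find the pieces, we trace their boundary polygons from the vertices in each box. We follow the edges of $\Omega$ and move along $\partial D$ by horizontal and vertical ray shooting. A ray sent upwards from the top of a hole meets another boundary polygon of the same piece, which is traced if it is new. This groups the polygons into pieces. With the horizontal and vertical trapezoidal maps of $\Omega$ \cite[Ch.~6]{bcko}, each ray takes expected time $O(\log m)$. The total is $O(m\log m)$, including the construction of the maps.

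\emph{Conclusion.} Scale all pieces by the factor $1/(CH)$ so that they have diameter at most $1$. The scaled piece $\Omega_*$ has smallest eigenvalue at most $CH^2$, and its boundary components have diameter at least $c/(RH)$. It therefore satisfies \eqref{eq:model} with some $M\le(mR/\eps)^C$, which can be computed from $m$, $\eps$ and the bounding boxes of the holes.

We run the algorithm of Theorem \ref{thm:cost} with this $M$ on every piece. The expected total cost is $Cm\log^CM$. After undoing the scaling and extending by zero, all results belong to $V$. We return one with the smallest Rayleigh quotient. With probability at least $0.99$ the run on $\Omega_*$ succeeds, and then $\mu(v)\le(1+\eps)^2\lambda_1$. Replacing $\eps$ by $\eps/3$ finishes the proof.
\end{proof}

\end{document}
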